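# Filter-Induced Instability of Evolve-Filter-Relax Feedback Control for the Planar Navier-Stokes Equations with No-Slip Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strazzullo, Ballarin, Iliescu, and Canuto introduced a feedback law that drives a flow to a target at every viscosity $\nu$, and combined it with the evolve-filter-relax (EFR) regularization. We study how far their estimate for the combined method can be improved, for steady targets in a bounded planar domain with no-slip walls. Let $\mu=\chi\delta^2/\Delta t$, where $\chi$ is the relaxation parameter and $\delta$ the filter radius. For the time-discrete scheme, we prove that the long-time error of the evolved velocity is $O(\mu/\nu)$, that the attractor is a point if $\mu/\nu^2$ is small, and that for small time steps its dimension is $O(\mu/\nu^2)$. Our main result is that all three statements are sharp in every domain, when the control gain is a fixed positive multiple of $\nu$ and $\mu=O(\nu)$. For small time steps and a bounded family of smooth targets adapted to the filter, we construct spurious steady states whose number of unstable directions is of order $\mu/\nu^2$. Thus, a filter much weaker than the physical viscosity can destabilize a globally stable closed loop. The proof rests on a Weyl law for the non-self-adjoint linearized step.

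## 1. Introduction

Distributed feedback is an inexpensive way to make a flow track a desired velocity [8]. In [19], Strazzullo, Ballarin, Iliescu, and Canuto found a law whose tracking error decays exponentially at every Reynolds number. To damp numerical oscillations when the gain $\gamma$ is small, they added the evolve-filter-relax (EFR) regularization.

The stability and accuracy of EFR for uncontrolled flows are well studied [3, 4, 15], and its parameters can be calibrated from data [11]. The filter acts like an additional viscosity
$$\mu=\chi\delta^2/\Delta t .$$
Much less is known about its interaction with this feedback. To our knowledge, the only estimate is [19, Theorem 5], whose remainder depends on the computed solution and accumulates in time. The computations in [19] show a plateau in the error. This suggests a natural improvement of the theorem: the filtered closed loop should still converge exponentially, though to a slightly biased state.

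In this paper, we find the order of $\mu$ at which this improvement fails. We consider a steady target $U$ in a bounded planar domain $\Omega$ with no-slip walls. The relevant quantity is the *filter Grashof number*
$$\mathcal G=\frac{\mu}{\nu^2}\,|\Omega|^{1/2}\,\|\nabla U\|_{L^2}.$$
We prove the following results.

- **Upper bounds (Theorem 2).** The improvement holds when $\mathcal G$ is below an absolute constant. For any $\mathcal G$ and small time steps, the attractor has dimension $O(\mathcal G)$.
- **Matching lower bounds (Theorem 4).** Fix $\gamma/\nu>0$, keep $\mu/\nu$ and $\delta$ bounded, and take $\Delta t$ below a fixed constant. In every domain, there is a bounded family of smooth targets, depending on $\delta$ and $\mu/\nu$, whose closed loops have steady states with at least $c\,\mathcal G$ unstable directions once $\mathcal G$ is large. Hence the worst-case threshold is $\mu\sim\nu^2$.
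- **A fixed target and a fixed filter (Theorem 5).** In a disc, take any smooth circular target whose maximal strain lies between $\chi/\Delta t$ and $1/\Delta t$. As $\nu\to0$ with $\gamma=O(\nu)$, there is a steady state whose number of unstable directions is asymptotic to an explicit positive multiple of $1/\nu$.

The mechanism is specific to the control of [19]. It contains the term $(u\cdot\nabla)U$, which cancels the stretching of perturbations near $u=U$. The filter displaces the steady state, and can bring it to rest in a region where $U$ has nonzero strain. In that region there is no stretching to cancel, and the same term amplifies perturbations.

Our upper bounds adapt the Lieb–Thirring method of Ruelle, Lieb, and Temam [13, 16, 20], reviewed in [10]. Lower bounds through unstable manifolds go back to Babin and Vishik [1]. For the Navier-Stokes equations themselves, they have been obtained from Kolmogorov flows [14] and, in bounded domains, from arrays of unstable vortices [12]. Our equation is different, and we obtain all the unstable modes from a single vortex. We use wave packets, as in [5], and pass from wave packets to eigenvalues with Schur's inequality, an idea used for nearly Hermitian matrices in [2].

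Section 2 describes the closed loop, and Section 3 contains the upper bounds. The Weyl law is proved in Section 4. In Section 5, we construct the examples, transfer those of Theorem 4 to fine finite element meshes, and discuss the adaptive EFR (aEFR) algorithm. Section 6 summarizes the results and their limitations.

## 2. The Evolve-Filter-Relax (EFR) Strategy with Feedback Control

This section fixes the notation and recalls what is known from [19]. Space is not discretized until Section 5.3.

### 2.1. Functional setting

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. Let $\mathbb V$ be the space of divergence-free fields in $H^1_0$, and let $\mathbb H$ be its closure in $L^2$. We denote by $A=-\Delta$ the componentwise Dirichlet Laplacian and by $C_0$ its first eigenvalue. We set
$$a(u,v)=(\nabla u,\nabla v),\qquad c(w;u,v)=((w\cdot\nabla)u,v).$$
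Spaces are complexified when we discuss spectra. For real $w\in\mathbb V$, we have $\operatorname{Re}c(w;v,v)=0$.

The Lieb–Thirring inequality [10, 20] provides an absolute constant $C_L$ such that every $L^2$-orthonormal family $v_1,\dots,v_N\in\mathbb V$ satisfies
$$\frac{N^2}{|\Omega|}\le\Big\|\sum_{j}|v_j|^2\Big\|^2\le C_L\sum_{j}\|\nabla v_j\|^2. \tag{1}$$
The first inequality is Cauchy–Schwarz. In particular, the $j$-th Stokes eigenvalue is at least $j/(C_L|\Omega|)$.

### 2.2. The controlled EFR algorithm

For a steady target $U\in\mathbb V$ and a gain $\gamma\ge0$, the feedback of [19] is
$$f_B(u)=-\nu\Delta U+(u\cdot\nabla)U-\gamma(u-U).$$
Given $0<\chi<1$ and $\delta>0$, one step of the algorithm finds $\tilde u^{n+1}\in\mathbb V$ and $u^{n+1}$ from
$$\begin{aligned}
&\text{(I) Evolve:}&&\frac{\tilde u^{n+1}-u^n}{\Delta t}+(\tilde u^{n+1}\cdot\nabla)\tilde u^{n+1}-\nu\Delta\tilde u^{n+1}+\nabla p^{n+1}=f_B(\tilde u^{n+1}),\\
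&\text{(II) Filter:}&&\overline u^{n+1}=(I+\delta^2A)^{-1}\tilde u^{n+1},\\
&\text{(III) Relax:}&&u^{n+1}=(1-\chi)\tilde u^{n+1}+\chi\overline u^{n+1}.
\end{aligned}$$
Steps (II) and (III) amount to $u^{n+1}=R\tilde u^{n+1}$, where
$$R=I-\Delta t\,D,\qquad D=\mu A(I+\delta^2A)^{-1}.$$
We have $1-\chi\le R\le1$, $0\le D\le\mu A$, and $\|D\|\le\mu/\delta^2$. Being a function of $A$, the operator $R$ is also a contraction of $H^1_0$.

The error $w^n=\tilde u^n-U$ satisfies, for all $v\in\mathbb V$,
$$\frac{(w^{n+1}-Rw^n,v)}{\Delta t}+\nu a(w^{n+1},v)+\gamma(w^{n+1},v)+c(U+w^{n+1};w^{n+1},v)=-(DU,v). \tag{2}$$
We study (2) with $w^0\in\mathbb H$. Each step has a solution by the usual Galerkin argument [7, Chapter IV]. We do not assume that it is unique.

**Theorem 1** ([19, Theorem 4]). *If steps (II) and (III) are omitted, then*
$$\|u^{n+1}-U\|^2\le\big(1+2\Delta t(\gamma+C_0\nu)\big)^{-1}\|u^n-U\|^2 .$$

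The result is stated in [19] for finite elements. Here it follows by testing (2) with $w^{n+1}$ when $\chi=0$.

**Remark 1.** With the filter, [19, Theorem 5] adds a sum of remainders involving $\|\Delta\tilde u^i\|$ at all previous steps. It therefore does not determine the long-time behavior.

### 2.3. Steady states and the attractor

A *steady state* is a constant solution $W$ of (2). With $V=U+W$, this means
$$\nu a(W,v)+\gamma(W,v)+c(V;W,v)=-(DV,v)\qquad\forall v\in\mathbb V. \tag{3}$$
Choosing $v=W$ gives
$$\|\nabla W\|\le(\mu/\nu)\|\nabla U\|, \tag{4}$$
and the Galerkin argument shows that a steady state exists.

For $w\in\mathbb V$, define
$$\ell_w(v,\phi)=\nu a(v,\phi)+\gamma(v,\phi)+c(U+w;v,\phi)+c(v;w,\phi).$$
We call $w$ *regular* if $\|v\|^2+\Delta t\operatorname{Re}\ell_w(v,v)$ is coercive on $\mathbb V$. In that case, the linearized step $T_w:L^2\to\mathbb V$ is defined by
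$$(T_wf,\phi)+\Delta t\,\ell_w(T_wf,\phi)=(Rf,\phi)\qquad\forall\phi\in\mathbb V, \tag{5}$$
and it is compact on $L^2$. The *instability index* $N(W)$ of a regular steady state is the number of eigenvalues of $T_W$ with modulus larger than one, counted with algebraic multiplicity.

The *attractor* $\mathcal A$ is the set of values of all $L^2$-bounded solutions $(w^n)_{n\in\mathbb Z}$ of (2). We write $\dim\mathcal A$ for its Hausdorff dimension in $L^2$. Without the filter, Theorem 1 gives $\mathcal A=\{0\}$.

## 3. Upper Bounds for the Filtered Feedback Control

We first give the improvements of [19, Theorem 5] that hold for every target in our setting.

**Theorem 2.** *Let $U\in\mathbb V$ and $\gamma\ge0$.*

*(i) Every solution of (2) satisfies*
$$\|w^n\|^2\le\big(1+\Delta t(2\gamma+C_0\nu)\big)^{-n}\|w^0\|^2+\frac{\mu^2\|\nabla U\|^2}{\nu(2\gamma+C_0\nu)}.$$

*(ii) If $C_L\mathcal G<1$, then all solutions converge exponentially to one steady state $W$, and $\mathcal A=\{W\}$.*

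*(iii) Every regular steady state satisfies $N(W)\le C_L\mathcal G$.*

*(iv) Fix $\Omega,U,\nu,\gamma,\mu,\delta$. For all sufficiently small $\Delta t$, with $\chi=\mu\Delta t/\delta^2$, we have $\dim\mathcal A\le C_L\mathcal G+1$.*

*Proof.* (i) Testing (2) with $w^{n+1}$ and using Young's inequality, we obtain
$$\|w^{n+1}\|^2-\|w^n\|^2+\|w^{n+1}-Rw^n\|^2+\Delta t\big(\nu\|\nabla w^{n+1}\|^2+2\gamma\|w^{n+1}\|^2\big)\le\Delta t\,\frac{\mu^2}{\nu}\|\nabla U\|^2. \tag{6}$$
Poincaré's inequality and iteration give (i).

It follows that $\mathcal A$ is bounded in $\mathbb V$. Equation (2) is preserved under weak limits in $\mathbb V$. A diagonal argument therefore shows that $\mathcal A$ is compact in $\mathbb H$ and contains the limit points of every solution.

The remaining claims use two estimates. First, for orthonormal $v_1,\dots,v_N\in\mathbb V$, inequality (1) and Young's inequality give
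$$\sum_j\operatorname{Re}\ell_w(v_j,v_j)\ge\frac\nu2\sum_j\|\nabla v_j\|^2-\frac{C_L}{2\nu}\|\nabla w\|^2\ge\frac{\nu N^2}{2C_L|\Omega|}-\frac{C_L}{2\nu}\|\nabla w\|^2. \tag{7}$$
Second, if $w^0\mapsto w^1$ and $w^0+d^0\mapsto w^1+d^1$ are two steps of (2), then
$$(d^1,v)+\Delta t\,\ell_{w^1}(d^1,v)+\Delta t\,c(d^1;d^1,v)=(Rd^0,v). \tag{8}$$
Choosing $v=d^1$ yields
$$\|d^1\|^2+\Delta t\,\ell_{w^1}(d^1,d^1)\le\|d^0\|\,\|d^1\|. \tag{9}$$

(ii) Take $w^0=w^1=W$ in (9). By (4) and (7) with $N=1$,
$$\Big(1+\Delta t\,\frac{\nu(1-C_L^2\mathcal G^2)}{2C_L|\Omega|}\Big)\|d^1\|\le\|d^0\|,$$
which proves the claim.

(iii) Suppose $N=N(W)\ge1$. Let $\Theta$ be the inverse of $T_W$ on its unstable spectral subspace, so that $\operatorname{Re}\operatorname{tr}\Theta<N$. Choose an orthonormal basis $v_j$ of this subspace that diagonalizes the form $(R\cdot,\cdot)$, with diagonal entries $r_j\in(0,1]$. By (5),
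$$1+\Delta t\,\ell_W(v_j,v_j)=r_j(\Theta v_j,v_j).$$
The left side has positive real part, so this real part is at most $\operatorname{Re}(\Theta v_j,v_j)$. Summing gives $\sum_j\operatorname{Re}\ell_W(v_j,v_j)<0$. Now (7) and (4) give (iii).

(iv) Here $C$ denotes constants independent of $\Delta t\le1$. We first show that
$$\Delta t\,\|\nabla w\|^2\le C\sqrt{\Delta t}\qquad\text{for all }w\in\mathcal A. \tag{10}$$
On a bounded two-sided solution, (i) gives $\|w^n\|\le C$. Put $y_n=\Delta t\|\nabla w^n\|^2$, $d_n=\|w^n-w^{n-1}\|$, and $J=\lceil1/\Delta t\rceil$. Since $\|I-R\|\le C\Delta t$, inequality (6) yields
$$\sum_{n-J<j\le n}(y_j+d_j^2)\le C,\qquad y_j\le C(d_j+\Delta t).$$
Applying (9) and (7) to two consecutive steps gives $(1-C_1y_j)d_{j+1}\le d_j$, where $C_1=C_L/(2\nu)$.

Given $n$, choose $p\in(n-J,n]$ with $d_p\le C\sqrt{\Delta t}$. If $p\le k\le n$ and $C_1y_j\le1/2$ for $p\le j<k$, then
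$$d_k\le d_p\exp\Big(2C_1\sum_{p\le j<k}y_j\Big)\le C\sqrt{\Delta t}.$$
Hence $y_k\le C\sqrt{\Delta t}$, with $C$ independent of $k$. For small $\Delta t$, induction up to $k=n$ proves (10).

By (7) and (10), for small $\Delta t$ every $w\in\mathcal A$ satisfies
$$\|v\|^2+\Delta t\operatorname{Re}\ell_w(v,v)\ge\tfrac12\|v\|^2+\tfrac12\nu\Delta t\|\nabla v\|^2 .$$
By (9), each $w\in\mathcal A$ has a unique successor $Sw$. The map $S$ takes $\mathcal A$ onto itself and is Lipschitz from $L^2$ to $\mathbb V$. By (8), at fixed $\Delta t$,
$$S\hat w-Sw-T_{Sw}(\hat w-w)=O(\|\hat w-w\|^2)$$
uniformly on $\mathcal A$. Moreover, $\|T_w\|\le2$.

Let $\omega_N$ denote the product of the $N$ largest singular values of an operator. We use the following result [20, Theorem V.3.1]. If a map takes a compact subset of a Hilbert space onto itself and is uniformly differentiable there, with bounded derivatives satisfying $\sup\omega_N<1$, then the set has Hausdorff dimension at most $N$.

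Take $N=\lfloor C_L\mathcal G\rfloor+1$, and let $e_1\le e_2\le\cdots$ be the eigenvalues of the symmetric part of $\ell_w$. If $T_wf$ is orthogonal to the first $j-1$ eigenfunctions, then (5) gives $(1+\Delta t\,e_j)\|T_wf\|\le\|f\|$. So the $j$-th singular value of $T_w$ is at most $(1+\Delta t\,e_j)^{-1}$.

For $j\le N$, inequality (7) and the min-max principle give $|e_j|\le C(1+\|\nabla w\|^2)$. Using (10), and $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we get
$$\log\omega_N(T_w)\le-\Delta t\sum_{j\le N}e_j+C\Delta t^{3/2}(1+\|\nabla w\|^2).$$
By (6), the mean of $\|\nabla w^k\|^2$ over $n$ consecutive steps is at most $\nu^2\mathcal G^2/|\Omega|+C/(n\Delta t)$. Since $\omega_N$ is submultiplicative, (7) gives, uniformly on $\mathcal A$,
$$\frac{\log\omega_N((S^n)')}{n\Delta t}\le-\frac{\nu(N^2-C_L^2\mathcal G^2)}{2C_L|\Omega|}+C\sqrt{\Delta t}+\frac C{n\Delta t}.$$
This is negative for small $\Delta t$ and large $n$. The quoted result, applied to $S^n$, proves (iv). ∎

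**Remark 2** (the index as a lower bound). Near a regular steady state $W$, the implicit function theorem and (9) show that (2) defines a single-valued smooth map of $\mathbb H$ with derivative $T_W$. The strong unstable manifold theorem [9, Section 5] gives an $N(W)$-dimensional $C^1$ manifold of points that have backward orbits converging to $W$. Their forward orbits are bounded by Theorem 2(i). Therefore,
$$\dim\mathcal A\ge N(W). \tag{11}$$

## 4. A Weyl Law for the Unstable Modes

In this section, we count the unstable modes created by a region where the fluid is at rest. Since $T_W$ is not normal in general, growing wave packets alone do not imply unstable eigenvalues. We close this gap by computing traces.

For a divergence-free field $Y$, let $\pm\sigma_Y(x)$, with $\sigma_Y\ge0$, be the eigenvalues of the strain $\frac12(\nabla Y+\nabla Y^T)$. For $\eta\in\mathbb R^2\setminus\{0\}$, set
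$$\hat\eta=\eta/|\eta|,\qquad b=\hat\eta^\perp,\qquad\Sigma_Y(x,\eta)=b\cdot(b\cdot\nabla)Y(x).$$
Then $-\Sigma_Y=\sigma_Y\cos2\varphi$, where $\varphi$ is the angle of $\eta$ measured from a suitable direction.

Consider a sequence of parameters, targets, and steady states $W$ in a fixed domain, with $V=U+W$. We suppress the sequence index. Let $\rho>0$ be a bounded sequence of numbers, and put $h=\sqrt{\nu/\rho}$ and $\vartheta=\rho\Delta t$. We make three assumptions.

- **(H1)** $h\to0$, $\gamma/\rho\to0$, and $W/\rho\to Y$ in $W^{1,\infty}$, where $Y\in C^\infty(\overline\Omega)$.
- **(H2)** $\vartheta\to\vartheta_0$, and $s\vartheta\le1$ for a fixed $s>\|\sigma_Y\|_{L^\infty}$. For every $\eta\ne0$,
$$\frac{\mu|\eta|^2}{\rho(h^2+\delta^2|\eta|^2)}\to k(\eta)<\infty.$$
- **(H3)** $V\to V_0$ uniformly, where $V_0\in C^\infty(\overline\Omega)$. There is an open set $Q\subset\Omega$ such that $\|V\|_{L^\infty(Q)}=o(\rho h)$ and, for every $\eta\ne0$, $V_0\cdot\eta\ne0$ almost everywhere in $\Omega\setminus Q$.

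**Theorem 3.** *Assume (H1)–(H3), and let*
$$\mathcal E=\{(x,\eta)\in Q\times\mathbb R^2:\ |\eta|^2+k(\eta)+\Sigma_Y(x,\eta)<0\}.$$

*(i) The steady states are eventually regular, and $\liminf\,(2\pi h)^2N(W)\ge|\mathcal E|$.*

*(ii) If $s\vartheta=1$ along the sequence, then $(2\pi h)^2N(W)\to|\mathcal E|$.*

*Proof.* Constants are uniform along the sequence. For fields, $o(1)$ and $O(h)$ refer to the $L^2$ norm.

*Step 1: reduction to a resolvent.* Put $K=D/\rho$, so that $R=I-\vartheta K$, and define
$$B(v,\phi)=\rho^{-1}\ell_W(v,\phi)+s(v,\phi)+(1-s\vartheta)(Kv,\phi).$$
Let $\epsilon=\frac12(s-\|\sigma_Y\|_{L^\infty})$. Eventually,
$$\operatorname{Re}B(v,v)\ge\rho^{-1}\operatorname{Re}\ell_W(v,v)+s\|v\|^2\ge h^2\|\nabla v\|^2+\epsilon\|v\|^2. \tag{12}$$
Multiplying the second inequality by $\vartheta$ shows that $W$ is regular.

For $f\in L^2(\Omega;\mathbb C^2)$, let $Zf\in\mathbb V$ solve $B(Zf,\phi)=(f,\phi)$ for all $\phi\in\mathbb V$. The operator $Z$ annihilates gradients. Set $M=ZR$, and denote singular values by $s_j$. Then
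$$\|M\|\le C,\qquad h\|\nabla Mf\|+h\|\nabla M^*f\|\le C\|f\|,\qquad s_j(M)\le\frac C{h^2j}. \tag{13}$$
The first two bounds follow from (12), applied to $Z$ and $Z^*$, because $R$ contracts $L^2$ and $H_0^1$. For the third, apply (12) to those $f$ for which $Mf$ is orthogonal to the first $j-1$ Stokes eigenfunctions, and use (1).

The definitions give
$$(v,\phi)+\Delta t\,\ell_W(v,\phi)=\vartheta B(v,\phi)+(1-s\vartheta)(Rv,\phi).$$
Hence $(\vartheta+(1-s\vartheta)M)T_W=M$. The first factor is injective because $W$ is regular, and it is then invertible because $M$ is compact.

Let $z_j$ be the nonzero eigenvalues of $M$, repeated with algebraic multiplicity. Those of $T_W$ are $(1-s\vartheta+\vartheta/z_j)^{-1}$. By the triangle inequality,
$$N(W)\ge\#\{j:|z_j|>1/s\},\quad\text{with equality if }s\vartheta=1. \tag{14}$$

*Step 2: wave packets.* Fix $\eta\ne0$, let $E=e^{i\eta\cdot x/h}$, and define
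$$r_\eta=1-\vartheta_0k(\eta),\qquad q=|\eta|^2+k(\eta)+\Sigma_Y+sr_\eta,\qquad m(x,\eta)=\mathbf 1_Q(x)\,\frac{r_\eta}{q}.$$
Since $\chi<1$, we have $0\le r_\eta\le1$. Also,
$$q=|\eta|^2+(s+\Sigma_Y)+(1-s\vartheta_0)k\ge|\eta|^2+\epsilon.$$
Thus $m$ is nonnegative, bounded, and square integrable, and $\{m>1/s\}=\mathcal E$.

We claim that, for every scalar $\phi\in L^2(\Omega)$,
$$M(\phi E\hat\eta)=o(1),\qquad M(\phi Eb)=m\,\phi Eb+o(1). \tag{15}$$
By (H3), density, and (13), it suffices to treat smooth $\phi$ with compact support either in $Q$ or in $\{V_0\cdot\eta\ne0\}$. These two sets are disjoint, since $V_0=0$ on $Q$.

We begin with the filter. Write $K=\kappa(A)$, where $\kappa(t)=\mu t/(\rho(1+\delta^2t))$, and put $\lambda=|\eta|^2/h^2$. Then $\kappa(\lambda)\to k(\eta)$, and
$$|\kappa(t)-\kappa(\lambda)|\le\kappa(\lambda)\,|t-\lambda|/\lambda\qquad(t\ge0).$$
If $f$ is $E$ times a fixed smooth compactly supported field, then $\|(A-\lambda)f\|/\lambda=O(h)$. The spectral theorem gives
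$$Kf=k(\eta)f+o(1),\qquad Rf=r_\eta f+o(1). \tag{16}$$
For any $\phi\in C_c^\infty(\Omega)$, we have $\phi E\hat\eta=\frac h{i|\eta|}\nabla(\phi E)+O(h)$. Hence $Z(\phi E\hat\eta)=o(1)$, and (16) gives the first relation in (15).

For $\psi\in C_c^\infty(\Omega)$, consider
$$v_\psi=\frac h{i|\eta|}\nabla^\perp(\psi E)=\psi Eb+\frac h{i|\eta|}E\,\nabla^\perp\psi\in\mathbb V.$$
We have $v_\psi=ZF_\psi$, where
$$F_\psi=-h^2\Delta v_\psi+(s+\gamma/\rho)v_\psi+(1-s\vartheta)Kv_\psi+\rho^{-1}(v_\psi\cdot\nabla)W+\rho^{-1}(V\cdot\nabla)v_\psi.$$
By (H1) and (16),
$$F_\psi=q\psi Eb+\big[\hat\eta\cdot(b\cdot\nabla)Y\big]\psi E\hat\eta+\rho^{-1}(V\cdot\nabla)v_\psi+o(1). \tag{17}$$

If $\phi$ is supported in $Q$, take $\psi=\phi/q$. The third term in (17) is $o(1)$ by (H3), and $Z$ maps the second term to $o(1)$. Therefore $Z(\phi Eb)=q^{-1}\phi Eb+o(1)$.

If $\phi$ is supported in $\{V_0\cdot\eta\ne0\}$, take $\psi=\phi/(iV_0\cdot\eta)$. Then (17) gives $\rho hF_\psi=\phi Eb+o(1)$. Therefore $Z(\phi Eb)=\rho hv_\psi+o(1)=o(1)$.

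Together with (16), the two cases prove (15).

*Step 3: traces.* In the following sums, $e$ ranges over $\{\hat\eta,b\}$. Plancherel's theorem, applied to the extension of $f$ by zero, gives
$$\sum_e\int|(f,Ee)|^2\,d\eta=(2\pi h)^2\|f\|^2.$$
If $f\in H_0^1$, the same integral with the weight $|\eta|^2$ equals $(2\pi h)^2h^2\|\nabla f\|^2$. Summing over an orthonormal basis and polarizing, we obtain for Hilbert–Schmidt operators $X_1,X_2$
$$(2\pi h)^2\operatorname{tr}(X_2^*X_1)=\sum_e\int\big(X_1(Ee),X_2(Ee)\big)\,d\eta. \tag{18}$$

Large frequencies contribute uniformly little. Indeed, let $f_j$ be the left singular vectors of $M$, so that $\|M^*f_j\|=s_j(M)$. By (13),
$$\sum_e\int_{|\eta|>L}\|M(Ee)\|^2d\eta=\sum_{j,e}\int_{|\eta|>L}|(M^*f_j,Ee)|^2d\eta\le Ch^2\sum_j\min\Big\{\frac1{(h^2j)^2},\frac1{L^2}\Big\}\le\frac CL.$$
The same bound holds for $M^*$. For each integer $p\ge2$, we also have
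$$|(M^p(Ee),Ee)|\le C_p\|M(Ee)\|\,\|M^*(Ee)\|.$$

On $|\eta|\le L$, we iterate (15), starting from $\phi=1$, and use bounded convergence in (18). Letting $L\to\infty$ gives
$$(2\pi h)^2\operatorname{tr}(M^*M)\to\iint m^2,\qquad(2\pi h)^2\operatorname{tr}M^p\to\iint m^p\quad(p\ge2), \tag{19}$$
where the integrals are over $\Omega\times\mathbb R^2$.

*Step 4: eigenvalues.* Schur's inequality and Lidskii's theorem [18] state that $\sum|z_j|^2\le\operatorname{tr}(M^*M)$ and $\sum z_j^p=\operatorname{tr}M^p$ for $p\ge2$. By (19),
$$2h^2\sum_j(\operatorname{Im}z_j)^2\le h^2\big(\operatorname{tr}(M^*M)-\operatorname{Re}\operatorname{tr}M^2\big)\to0. \tag{20}$$
Let $\Pi_h$ be the measure that places mass $(2\pi h)^2|z_j|^2$ at each $z_j$. These measures have bounded mass and are supported in a fixed disc. By (20), every weak limit is supported on the real axis.

For each integer $p\ge0$, Cauchy–Schwarz and (20) give
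$$\Big|\int z^p\,d\Pi_h-(2\pi h)^2\operatorname{tr}M^{p+2}\Big|\le C_ph^2\sum_j|z_j|\,|\operatorname{Im}z_j|\to0.$$
A compactly supported measure on the real axis is determined by its moments. Hence $\Pi_h$ converges weakly to the image of $m^2\,dx\,d\eta$ under $m$.

The function $|z|^{-2}\mathbf 1_{\{|z|>1/s\}}$ is bounded and lower semicontinuous. Integrating it and using (14) proves (i).

Finally, $|\eta|^2+k(\eta)$ is strictly increasing along rays, while $\Sigma_Y$ is constant along them. So $\{m=1/s\}$ is a null set, and the limit measure does not charge the circle $|z|=1/s$. This proves (ii). ∎

## 5. Lower Bounds for the Filtered Feedback Control

We now construct steady states to which Theorem 3 applies. A field is *circular* if it has the form $v(r)e_\varphi$ in polar coordinates. Such a field is divergence-free, and its strain is $\frac12|r(v/r)'|$.

If $V$ and $W$ are circular, then $(V\cdot\nabla)W$ is the gradient of a radial function. In that case, (3) holds whenever
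$$(\nu A+\gamma)W=-DV. \tag{21}$$

### 5.1. Weak filters in an arbitrary domain

**Theorem 4.** *Fix $\Omega$, $g>0$, and $\rho_*>0$. There are positive constants $c_*,C_*,t_*$, depending only on these data, with the following property. Suppose that*
$$\gamma=g\nu,\qquad\mu\le\rho_*\nu,\qquad\delta\le1,\qquad\Delta t\le t_*.$$
*Then there are a divergence-free target $U\in C_c^\infty(\Omega)$ and a steady state $W$ such that:*

*(i) The target depends on the parameters only through $\delta$ and $\mu/\nu$. Each of its derivatives is bounded independently of them, and $\|\nabla U\|\ge c_*$.*

*(ii) The errors of the relaxed and evolved velocities satisfy $\|RV-U\|\ge\|W\|\ge c_*\mu/\nu$.*

*(iii) If $\mu\ge C_*\nu^2$, then $W$ is regular and*
$$\dim\mathcal A\ge N(W)\ge c_*\mathcal G.$$

**Remark 3** (sharpness). For these targets, $\mathcal G$ is comparable to $\mu/\nu^2$. Thus, every part of Theorem 2 is sharp up to constants in this regime. In particular, for $\mu\ge C_*\nu^2$ and small time steps,
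$$c_*\mathcal G\le\dim\mathcal A\le C_L\mathcal G+1.$$
For example, take $\mu=\nu^{3/2}$. The filter is negligible compared with the viscosity, and the error plateau tends to zero. Nevertheless, the dimension of the attractor grows like $\nu^{-1/2}$.

*Proof.* Choose the origin and $r_0>0$ so that $\{r\le2r_0\}\subset\Omega$. Let $\zeta(r)$ be a smooth function that equals one for $r\le r_0$, vanishes for $r\ge2r_0$, and is real-analytic in between. With $I_j$ the modified Bessel functions, set
$$\Phi=\zeta(r)\,I_1(\sqrt g\,r)\,e_\varphi.$$
For $r<r_0$, this field equals $g^{-1/2}\nabla^\perp I_0(\sqrt g\,r)$. Hence $\Phi$ is smooth, and $(g+A)\Phi=0$ for $r<r_0$.

Put $\rho=\mu/\nu$ and define
$$V=(I+\delta^2A)(g+A)\Phi,\qquad W=-\rho A\Phi,\qquad U=V-W.$$
All three fields are circular and compactly supported. Moreover,
$$DV=\mu A(g+A)\Phi=-\nu(g+A)W.$$
This is (21), so $W$ is a steady state.

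We have $U=[(I+\delta^2A)(g+A)+\rho A]\Phi$. This polynomial in $A$ has bounded nonnegative coefficients and constant term $g$. Hence $\|\nabla U\|\ge g\|\nabla\Phi\|$, and (i) follows.

Since $\|W\|=\rho\|A\Phi\|$ and
$$RV-U=W-\Delta t\,DV=\big(I+\nu\Delta t(g+A)\big)W,$$
we also obtain (ii).

For (iii), let $Y=-A\Phi$, $s=1+\|\sigma_Y\|_{L^\infty}$, and $t_*=1/(s\rho_*)$. Consider any sequence of admissible parameters with $h^{-2}=\mu/\nu^2\to\infty$. Passing to a subsequence, we may assume that $\rho$, $\delta$, and $\vartheta$ converge, and that $\delta/h$ converges in $[0,\infty]$.

Assumption (H1) holds because $W/\rho=Y$ and $\gamma/\rho=gh^2$. The quotient in (H2) equals
$$\frac{\rho|\eta|^2}{1+(\delta/h)^2|\eta|^2},$$
so (H2) holds with $k(\eta)\le\rho_*|\eta|^2$.

Let $Q=\{r<r_0\}\cup(\Omega\cap\{r>2r_0\})$. Then $V=0$ on $Q$. If $\delta\to\delta_0$, the limit of $V$ is
$$V_0=(I+\delta_0^2A)(g+A)\Phi=v_0(r)e_\varphi.$$
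It is nonzero because the operator applied to $\Phi$ is positive. The function $v_0$ is analytic on $(r_0,2r_0)$, so its zeros there are isolated. Since $e_\varphi\cdot\eta$ vanishes only on a line, (H3) holds.

For $r<r_0$, we have $Y=g\Phi$, and therefore $\sigma_Y=\frac12g^{3/2}I_2(\sqrt g\,r)$. Using polar coordinates in $\eta$,
$$|\mathcal E|\ge\int_Q\int_0^{2\pi}\frac{\sigma_Y(\cos2\varphi)_+}{2(1+\rho_*)}\,d\varphi\,dx=\frac1{1+\rho_*}\int_Q\sigma_Y\,dx=:c_1>0.$$
The constant $c_1$ does not depend on the sequence.

We conclude that, whenever $\mu/\nu^2$ is sufficiently large, $W$ is regular and
$$N(W)\ge\frac{c_1}{8\pi^2}\,\frac\mu{\nu^2}.$$
Otherwise, a sequence of exceptions would have a subsequence contradicting Theorem 3. Part (i) and (11) complete the proof. ∎

### 5.2. A fixed target and a fixed filter

The targets of Theorem 4 are adapted to the filter. In a disc, the instability also occurs for an entire class of prescribed targets, with all the numerical parameters fixed.

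**Theorem 5.** *Let $\Omega$ be a disc centered at the origin, and let $U\in C^\infty(\overline\Omega)$ be circular and zero on $\partial\Omega$. Fix $\chi,\delta,\Delta t$ with*
$$\chi<\Delta t\,\|\sigma_U\|_{L^\infty}<1,$$
*and put $k_0=\chi/\Delta t$. As $\nu\to0$ with $0\le\gamma=O(\nu)$, there are steady states $W=V-U$, regular for small $\nu$, such that:*

*(i) $\|V\|_{L^\infty}=O(\nu^{3/5})$;*

*(ii) their index satisfies*
$$\lim_{\nu\to0}\nu N(W)=\frac1{4\pi^2}\int_{\{\sigma_U>k_0\}}\Big(\sqrt{\sigma_U^2-k_0^2}-k_0\arccos\frac{k_0}{\sigma_U}\Big)dx>0.$$

*Proof.* Define
$$V=(\nu A+\gamma+D)^{-1}(\nu A+\gamma)U.$$
Functions of $A$ commute with the rotations and reflections of the disc, so $V$ is circular. Equation (21) holds with $W=V-U$.

The operator $D$ is bounded below by a positive constant independent of $\nu$. Hence, at an eigenvalue $\lambda$ of $A$, the multiplier defining $V$ is at most $\min\{1,C\nu\lambda\}$.

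On a disc, the domain of $A^\alpha$ embeds in $H^{2\alpha}$, and it equals $H^{2\alpha}$ for $0\le\alpha<1/4$ [6]. Since $AU$ is smooth, it follows that $A^{6/5}U\in L^2$. Consequently,
$$\|V\|_{H^{6/5}}\le C\|A^{3/5}V\|\le C\nu^{3/5},\qquad\|V\|_{H^{11/5}}\le C\|A^{11/10}V\|\le C\nu^{1/10}.$$
Sobolev embedding gives (i), and also $W\to-U$ in $W^{1,\infty}$.

Thus (H1)–(H3) hold with
$$\rho=1,\quad h=\sqrt\nu,\quad Y=-U,\quad V_0=0,\quad Q=\Omega,\quad s=1/\Delta t,\quad k\equiv k_0.$$
Since $s\vartheta=1$, Theorem 3(ii) applies, and
$$|\mathcal E|=\frac12\int_\Omega\int_0^{2\pi}(\sigma_U\cos2\varphi-k_0)_+\,d\varphi\,dx.$$
Evaluating the inner integral gives (ii). ∎

### 5.3. Finite element formulation

Let $\Omega$ be a polygon. Consider uniformly inf-sup stable Taylor–Hood spaces on shape-regular meshes whose size tends to zero, and let $\mathbb V_j$ be the discretely divergence-free velocities.

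The scheme of [19] is (2) with three changes. The space is $\mathbb V_j$, and the form $c$ becomes
$$\tilde c(w;u,v)=\tfrac12[c(w;u,v)-c(w;v,u)].$$
Finally, the filter is replaced by its Galerkin approximation, which gives operators $R_j$ and $D_j$.

**Theorem 6.** *Fix the parameters, $U$, and $W$ as in Theorem 4(iii). There are targets $U_j\in\mathbb V_j$ and discrete steady states $W_j$, converging to $U$ and $W$ in $H^1$, whose instability index is at least $N(W)$ for all large $j$.*

*Proof.* We use three standard facts [7, Chapter II]. Every element of $\mathbb V$ is an $H^1$ limit of elements of $\mathbb V_j$. Weak $H^1$ limits of elements of $\mathbb V_j$ belong to $\mathbb V$. The self-adjoint contractions $R_j$ converge strongly to $R$ in $L^2$.

Choose $V_j\in\mathbb V_j$ with $V_j\to V$ in $H^1$. For given $V_j$, the discrete version of (3) is linear and coercive in $W_j$. Its solutions are bounded in $H^1$, and every weak limit equals $W$, by uniqueness for the limiting linear problem. The identity
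$$\nu\|\nabla W_j\|^2+\gamma\|W_j\|^2=-(D_jV_j,W_j)$$
makes the convergence strong. Set $U_j=V_j-W_j$.

We compare the linearized steps by Schatz's compactness argument [17]. Suppose that $v_j\in\mathbb V_j$ is bounded in $L^2$ and solves the discrete version of (5) with data $f_j\rightharpoonup f$. Ladyzhenskaya's inequality gives
$$|\tilde c(v;W_j,v)|\le\tfrac\nu2\|\nabla v\|^2+C\|v\|^2,$$
so $v_j$ is bounded in $H^1$. Every weak limit solves (5), because $\tilde c=c$ when the first argument belongs to $\mathbb V$. Thus $v_j\to T_Wf$ in $L^2$.

In particular, no subsequence can have $\|v_j\|=1$ and $f_j\to0$. So the discrete linearized steps $T_j$ exist and are uniformly bounded for large $j$. Applying the same observation to weakly convergent subsequences of unit vectors $f_j$, and using the compactness of $T_W$, gives $\|T_j-T_W\|\to0$. Isolated eigenvalues persist, with their total algebraic multiplicity, under norm convergence. ∎

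### 5.4. Consequences for the adaptive EFR (aEFR) algorithm

The aEFR algorithm of [19] applies the filter only while $\|u^n-U\|^2\ge\tau$. We return to the spatially continuous scheme.

**Remark 4** (the role of $\tau$). Let $U\in\mathbb V\cap H^2$. While the filter is active, $u^n-U=Rw^n-\Delta t\,DU$. Suppose that
$$\sqrt\tau>\frac\mu\nu\Big(C_0^{-1/2}\|\nabla U\|+\nu\Delta t\,\|\Delta U\|\Big).$$
By Theorem 2(i), the filter is then switched off after finitely many steps, for every initial condition. By Theorem 1, it stays off and the error decays exponentially.

Conversely, suppose that $\sqrt\tau<c_*\mu/\nu$ in the setting of Theorem 4. Then aEFR coincides with EFR near the velocity $RV$, and it inherits this spurious steady state and its local unstable manifold. In that regime, with $\nu\Delta t\le1$, the smallest tolerance that guarantees convergence from all initial conditions is therefore of order $(\mu/\nu)^2$.

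**Remark 5** (a remedy). All these effects come from the term $DU$ in (2). It disappears if one filters the error instead of the velocity, that is, if one sets $u^{n+1}=U+R(\tilde u^{n+1}-U)$. Since $\|R\|\le1$, the bound of Theorem 1 then holds for all $\chi$ and $\delta$.

## 6. Conclusions

For steady targets and no-slip walls, the EFR estimate of [19] can be improved to an a priori bound that is uniform in time. When $\mathcal G$ is small, it can be improved further to exponential convergence toward a biased state. Theorem 4 shows that, for $\gamma$ a fixed positive multiple of $\nu$ and $\mu=O(\nu)$, neither the order of the bias nor the restriction $\chi\delta^2\lesssim\nu^2\Delta t$ can be improved uniformly over bounded sets of smooth targets. Beyond this threshold, for small time steps, the worst-case attractor dimension is of order $\mathcal G$.

The EFR experiments of [19] use $\gamma=\nu=10^{-4}$ and $\mu\approx11\nu$, so that $\mu/\nu^2\approx10^5$. They concern an open channel on a marginally resolved mesh, and our theorems do not assert that those computations are unstable. Inflow and outflow conditions, coarse meshes, and the sharp threshold for $\gamma=0$ or $\gamma\gg\nu$ are not treated here.
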